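# Computing the Maximum Bichromatic and Numerical Discrepancy in Truly Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in the unit square with arbitrary real weights, and a real number $\lambda$, we find an axis-aligned rectangle that maximizes the weight it contains plus $\lambda$ times its area. The algorithm is exact and runs in $O(n^{2-\epsilon})$ expected time, for an absolute constant $\epsilon>0$. It computes both the maximum bichromatic and the maximum numerical discrepancy, for which Dobkin, Gunopulos and Maass conjectured quadratic lower bounds.

## 1. Introduction

This paper shows that the discrepancy of a planar point set with respect to axis-aligned rectangles can be computed in less than quadratic time. Let $S\subset[0,1]^2$ have $n$ points, let $\chi:S\to\mathbb R$, and let $\lambda\in\mathbb R$. Our main result, Theorem 3, is a Las Vegas algorithm that maximizes

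$$\Delta_\lambda(R)=\sum_{p\in S\cap R}\chi(p)+\lambda\cdot Area(R)$$

over all axis-aligned rectangles $R\subseteq[0,1]^2$ in $O(n^{2-\epsilon})$ expected time. The bound does not depend on the size or precision of the weights and coordinates.

Dobkin, Gunopulos and Maass [DGM] solved the bichromatic case, $\lambda=0$, in $O(n^2\log n)$ time. They solved the numerical case, $\chi=\pm1/n$ and $\lambda=\mp1$, in $O(n^2\log^2n)$ time. They conjectured that both problems require $\Omega(n^2)$ time. For randomized algorithms, both parts of the conjecture are false.

The rest of the introduction reviews the two problems and the tools we borrow. In section 2 we show how to answer large batches of upper envelope queries. In section 3 we reduce the maximization of $\Delta_\lambda$ to such a batch, working first in one and then in two dimensions. Section 4 gives the consequences.

We use a RAM with unit-cost addition, subtraction, multiplication and comparison of reals, the usual operations on $O(\log n)$-bit integers, and random integers. The notation $\tilde O$ hides polylogarithmic factors, and $poly(D)$ is a power of $D$ whose exponent is an absolute constant.

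### 1.1 Bichromatic discrepancy and minimizing disagreement

The case $\lambda=0$ is also called the maximum-weight rectangle problem. It is equivalent to finding the rectangular hypothesis with the smallest empirical error [DGM].

Cortés et al. [CDP] extended the $O(n^2\log n)$ bound to several related problems. Barbay, Chan, Navarro and Pérez-Lantero [BCNP] reached $O(n^2)$. Using [Ch], they also obtained $O(n^d)$ in $d$ dimensions, and logarithmic savings for small integer weights.

Backurs, Dikkala and Tzamos [BDT] proved that the exponent 2 is optimal under the hypothesis that maximum-weight cliques require exhaustive search. Alman and Vassilevska Williams [AV] recently refuted this hypothesis. The reduction goes from cliques to rectangles, so the refutation does not give an algorithm for rectangles.

### 1.2 Numerical discrepancy and sampling patterns

The numerical discrepancy compares the area of a rectangle with the fraction of the points that it contains. It is used to judge sampling patterns ([DE], [DG], [DGM]). We know of no published exact algorithm with exponent below 2 for this problem or for the bichromatic one.

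The area term is a substantial obstacle. Without it, once the sides of a rectangle are confined to strips whose intersections hold no points, each side can be optimized separately. With it, the best position of a vertical side depends on the exact height, and the best position of a horizontal side depends on the exact width.

### 1.3 Thin matrix products

Our speedup comes from the algorithm of [AV] for selected entries of a thin matrix product, which builds on Schönhage [Sc] and Coppersmith [Co]. Lemma 1 is their construction. We include a proof because we need its algebraic form and different parameters.

Lemma 2 applies this construction twice. It is related to the 3-wise matrix products behind the recent hyperclique algorithms ([ALP], [CIMY], [Fi], [BG]), the last of which also treats integer weights.

The idea of replacing real comparisons by counting problems is from Fredman [Fr] and from Chan, Vassilevska Williams and Xu [CVX]. Our comparisons are not linear, so we combine it with geometric random sampling ([Cl], [HW]). The tree of convex hulls in §3.2 is from [OvL], and was applied to discrepancy in [DE] and [DGM].

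# 2. Answering batches of envelope queries

Throughout this section there are $N$ *left objects* $\alpha$, $N$ *right objects* $\beta$, and a set $E$ of distinct pairs $\ell=(\alpha,\beta)$, called *links*. There are $q\le N^{O(1)}$ queries. Each problem has a small parameter $D\ge2$ and an intermediate parameter $d$. We say that $d$ is *admissible* for constants $\gamma>0$ and $\kappa$ if

$$D^{c}\le d\le D^\kappa\qquad\text{and}\qquad N\ge D^{C},$$

where $c=c(\gamma)$ and $C=C(\gamma,\kappa)$ are sufficiently large constants. The results hold for every $\gamma$ and $\kappa$. When one result invokes another, it may decrease $\gamma$ and increase $\kappa$. It is important that $c$ never depends on $\kappa$.

### 2.1 The integer case

*Lemma 1 (after [AV]):* For every $\gamma>0$ there is a constant $C$ such that the following holds for $P\ge2$ and $N\ge P^C$. There are linear forms $a(X)$, $b(Y)$ and bilinear forms $f(X,Y)$, in the entries of an $N\times P$ matrix $X$ and a $P\times N$ matrix $Y$, such that

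$$(XY)[\alpha,\beta]=\sum_{(a,b)\in\Lambda(\alpha,\beta)}a(X)b(Y)+\sum_{f\in\Phi(\alpha,\beta)}f(X,Y).\tag{1}$$

The sets $\Lambda(\alpha,\beta)$ and $\Phi(\alpha,\beta)$ do not depend on $X$ and $Y$. They have size $O(P^\gamma)$ and can be listed in $\tilde O(P^\gamma)$ time. There are $\tilde O(N^2/P)$ forms in all, and they can be evaluated together in $\tilde O(N^2/P)$ operations.

*Proof:* Take left variables $x_1,x_2,x_3,p_{uv}$ and right variables $y_1,y_2,y_3,q_{uv}$, where $u,v\le2$. Extend $p$ to a $3\times3$ array whose third column is zero and whose columns sum to zero. Extend $q$ so that its third row is zero and its rows sum to zero. Schönhage's ten products are

$$M_{uv}=(x_u+p_{uv})(y_v+q_{uv})\quad(u,v\le3),\qquad M_0=-\Big(\sum_u x_u\Big)\Big(\sum_v y_v\Big).$$

Their sum is $\sum_{u,v\le2}p_{uv}q_{uv}$.

Choose an integer $r$ with $(9er)^{1/r}\le4^\gamma$. Put $m=\lceil\log_4P\rceil$, $t=\lceil m/r\rceil$ and $L=(9\cdot4^r+1)m$. In the $L$-th tensor power, the variables are words of length $L$. Each word $\omega$ over the ten symbols $0,uv$ gives a product $a_\omega b_\omega$ of two linear forms.

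Set to zero all left variables except those with exactly $m$ letters $p$. For $Q\subset\{1,\dots,L\}$ of size $m$, the variables with letters $p$ exactly on $Q$ form a $3^{L-m}\times4^m$ matrix $X_Q$. Treat the right variables likewise, obtaining $4^m\times3^{L-m}$ matrices $Y_Q$.

A *pattern* $\pi$ is a word over the ten symbols and a wildcard $*$. Let $f_\pi$ be the sum of $a_\omega b_\omega$ over the words $\omega$ that match $\pi$. Suppose $\pi$ has wildcards on $Q$ and a symbol $u_kv_k$ at each $k\notin Q$. By the identity above, every monomial of $f_\pi$ has letters $p$ and $q$ throughout $Q$. It therefore survives only if it has letters $x$ and $y$ elsewhere. Hence $f_\pi=(X_QY_Q)[u,v]$.

Among the words that match this $\pi$, put those with fewer than $t$ nonzero symbols in $Q$ into $\Lambda$. Group the others by their prefix up to the $t$-th nonzero symbol in $Q$. Each group is a pattern, and we put its form into $\Phi$. This gives (1) with

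$$\sum_{k\le t}\binom mk9^k\le(9er)^{m/r+1}=O(P^\gamma)$$

terms.

Call a pattern *short* if it has at most $m-t$ symbols from $\{0,*\}$, and all its zeros precede all its wildcards. The patterns in $\Phi$ are short. Replacing the first wildcard of a short pattern by each of the ten symbols gives ten short patterns. So, given the $a_\omega$ and $b_\omega$, we can evaluate all short patterns with $O(1)$ arithmetic operations each.

Let $B_k=\binom Lk9^{L-k}$. For $k\le m$ we have $B_{k-1}/B_k\le9m/(L-m)=4^{-r}$. The number of short patterns is therefore at most

$$(m+1)\sum_{k\le m-t}B_k=O(mB_m/P).$$

Finally, pad with zeros and cut $X$ into bands of $\binom Lm3^{L-m}$ rows, and $Y$ into bands of $3^{L-m}$ columns. For a pair of bands, let the $X_Q$ be the blocks of the first, and let every $Y_Q$ be the second. The pair accounts for $B_m$ entries of $XY$, so all pairs together have $\tilde O(N^2/P)$ short patterns. Each $a_\omega$ or $b_\omega$ depends on one band only. These forms can thus be evaluated directly in $NP^{O(1)}$ operations, which is at most $N^2/P$ for large $C$. □

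In our applications all the values of these forms are integers of $O(\log n)$ bits.

*Lemma 2:* Let $M$ be admissible. For $s\le D$ and $k\le M$, let $T_{s,k}=X_{s,k}Y_{s,k}$ be an $N\times N$ matrix, given by 0/1 factors of inner dimension at most $D^\kappa$. Let every link $\ell=(\alpha,\beta)$ have a vector $u_\ell\in\{0,1\}^D$. A query $(\ell,k)$ asks for $\sum_su_\ell(s)T_{s,k}[\alpha,\beta]$. Then $q$ queries can be answered in time

$$\tilde O\big(D^\gamma(q+|E|M/D)+N^2/D^\kappa\big).$$

*Proof:* Use one block of inner coordinates for each pair $(s,k)$. Let $X_s$ contain $X_{s,k}$ in block $(s,k)$ for every $k$, and zeros elsewhere. Let $Y_k$ contain $Y_{s,k}$ in block $(s,k)$ for every $s$, and zeros elsewhere. Then $X_sY_k=T_{s,k}$.

Apply Lemma 1 with $P=\lceil D^{4\kappa}\rceil$ and exponent $\gamma/(8\kappa)$, so that (1) has $O(D^{\gamma/2})$ terms. Evaluating the forms on all pairs $(X_s,Y_k)$ costs $\tilde O(DMN^2/P)$. The answer to a query is

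$$\sum_{(a,b)\in\Lambda(\ell)}\Big(\sum_su_\ell(s)a(X_s)\Big)b(Y_k)+\sum_{f\in\Phi(\ell)}\Big(\sum_su_\ell(s)f(X_s,Y_k)\Big).$$

The parentheses in the first sum do not depend on $k$. We compute them once per link, in $\tilde O(D^{1+\gamma/2})$ time. This is within the bound because $M\ge D^2$.

For a fixed $f$, the parentheses in the second sum are entries of a matrix product. The rows of its left factor are the vectors $u_\ell$ with $f\in\Phi(\ell)$. Its right factor is the $D\times M$ matrix of the values $f(X_s,Y_k)$. Cut the left factor into blocks of $M$ rows. Over all $f$ there are $\tilde O(D^{\gamma/2}|E|/M+N^2/P)$ blocks.

Apply Lemma 1 to each block, with $D$, $M$, $\gamma/2$ in place of $P$, $N$, $\gamma$. This costs $\tilde O(M^2/D)$ per block, after which an entry can be read in $\tilde O(D^{\gamma/2})$ time. A query reads $O(D^{\gamma/2})$ entries. □

### 2.2 Sampling semialgebraic relations

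A *semialgebraic relation* is one defined by a fixed first-order formula over $(\mathbb R,+,\cdot,<)$. By quantifier elimination [Ta] it can be tested in constant time. For such a relation $\varphi(u,v)$, we say that $v$ *crosses* a set if $\varphi(u,v)$ holds for some but not all $u$ in the set. We use the following standard consequence of cylindrical decomposition (see [CEGS], and [CGS] for this formulation).

Theorem ([CEGS], [CGS]): For every semialgebraic $\varphi(u,v)$ there are a constant $j$ and finitely many semialgebraic relations $\psi(u,v_1,\dots,v_j)$ with the following property. For every finite nonempty set $V$ and every $u$, some region $\{u':\psi(u',v_1,\dots,v_j)\}$ with $v_1,\dots,v_j\in V$ contains $u$ and is crossed by no element of $V$.

A *name* is a tuple $(\psi,i_1,\dots,i_j)$. Given a sequence $v_1,\dots,v_d$, it denotes the region defined by $\psi$ and $v_{i_1},\dots,v_{i_j}$.

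*Lemma 3:* Given $\varphi$, $d$ and $0<\delta<1$, we can draw a random set of $O(poly(1/\delta))$ names with the following property. For any $u$ and $v_1,\dots,v_d$ fixed beforehand, we can find in $O(poly(1/\delta))$ time one of these names whose region contains $u$ and is crossed by $O(\delta d)$ of the $v_i$ in expectation.

*Proof:* Draw $r=\lceil\delta^{-2}\rceil+j$ indices independently and uniformly, and take all names formed from them. By the theorem above, exhaustive search finds a region that contains $u$ and is crossed by no drawn term.

Fix $\psi$ and $j$ of the draws. The probability that their region is crossed by more than $\delta d$ terms, but by no drawn term, is at most $(1-\delta)^{r-j}\le e^{-1/\delta}$. Summing over the $O(r^j)$ choices gives $O(\delta)$. □

### 2.3 The aligned case

An *item* is a tuple of $O(1)$ reals, and a *list* is a nonempty sequence of at most $D$ items. Fix two polynomials $p_0,p_1$ with integer coefficients. Given three lists, each triple $(u,v,w)$ of items, one from each list, defines a line

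$$z\mapsto p_0(u,v,w)+z\,p_1(u,v,w).$$

An *envelope query* asks for a triple whose line is highest at a given $z$. We can always build the upper envelope in $poly(D)$ time and then answer any number of queries by binary search. We call this the *direct method*.

In the *aligned case*, every link has one list. Every object has $d$ *slots* and stores at most $D$ lists in each. A query specifies a link $\ell=(\alpha,\beta)$, a slot $k$, a list from slot $k$ of $\alpha$, a list from slot $k$ of $\beta$, and a number $z$. By repeating entries we may assume that all lists and slots are full.

A *test* is a semialgebraic condition on $O(1)$ items, taken from prescribed positions in the list of $\ell$ and in slot $k$ of $\alpha$ and $\beta$. A test is true or false for each pair $(\ell,k)$, and does not involve $z$. We need only a fixed finite set of formulas, so there are $poly(D)$ tests. The next lemma reduces envelope queries to counting tests.

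*Lemma 4:* There is a random family $\mathcal F$ of $poly(D)$ sets of tests with which all queries can be answered in $\tilde O(1)$ expected rounds. In a round, each query asks how many tests of one set in $\mathcal F$ are true for its pair $(\ell,k)$, and does $\tilde O(1)$ other work.

*Proof:* Put the positions of the $D^3$ triples in random order, and do the same for the pairs of triples.

A query maintains bounds $z^-\le z<z^+$, initially infinite. It finds the first pair of lines that cross at a single abscissa strictly between $z^-$ and $z^+$, and replaces the appropriate bound by this abscissa. When no such pair remains, the vertical order of the lines is constant on $(z^-,z^+)$. The query then takes the first line, and repeatedly replaces it by the first line strictly above it on $(z^-,z^+)$. By continuity, the last line is highest at $z$.

Finite bounds are described by pairs of triples, so both conditions are tests. We find the first pair or line that satisfies a condition by binary search, counting the true tests in prefixes of the order. Let $\mathcal F$ consist of these prefixes, for all choices of the two lists, the bounds and the current line.

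In either search, a step picks a uniformly random remaining candidate. With probability at least $1/2$ it discards a quarter of the candidates or more. The expected maximum number of steps over all queries is therefore $O(\log(qD))$. □

*Theorem 1:* For admissible $d$, the aligned case can be solved in expected time

$$\tilde O\big(D^\gamma(q+|E|d/D)+N^2/D^\kappa\big).$$

*Proof:* We use Lemma 3 twice, first to remove the reals of the links and then those of the objects.

Fix a test $\tau$ and draw names for its formula, with parameter $\delta$. For a link $\ell=(\alpha,\beta)$, let $u$ consist of the items that $\tau$ reads from $\ell$. Let $v_k$ consist of the items that it reads from slot $k$ of $\alpha$ and $\beta$. Lemma 3 assigns a name to $\ell$. Let $s$ range over the pairs (test, name), and put $u_\ell(s)=1$ when this name is assigned to $\ell$ for this test.

For an index $s$, a slot $k$ and a truth value $\sigma$, let $\rho_{s,k,\sigma}(\alpha,\beta)$ say that the formula of the test, with parameter $v_k$, has value $\sigma$ throughout the region named by $s$. This is a semialgebraic relation between $O(1)$ reals of $\alpha$ and $O(1)$ reals of $\beta$.

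Apply Lemma 3 to this relation with parameter $\delta'$, using the $N$ right objects as the sequence. Each $\alpha$ receives a region that contains its reals. Put $T_{s,k,\sigma}[\alpha,\beta]=1$ if the relation holds between $\beta$ and every point of this region, and 0 otherwise. The matrix $T_{s,k,\sigma}$ has 0/1 factors of inner dimension $O(poly(1/\delta'))$, because row $\alpha$ depends only on the name of its region.

Say that $\tau$ is *certified* to have value $\sigma$ at $(\ell,k)$ if $T_{s,k,\sigma}[\alpha,\beta]=1$ for the index $s$ assigned to $\ell$ and $\tau$. A certified value is always correct. A test fails to be certified only if one of the two regions involved is crossed. Call $(\ell,k)$ *clean* if all tests are certified. The expected number of pairs that are not clean is

$$O\big(poly(D)\,\delta|E|d+poly(D/\delta)\,\delta'N^2d\big).$$

Queries at these pairs are answered by the direct method, at a cost of $poly(D)$ per pair for all choices of lists. We choose first $\delta=1/poly(D)$ and then $\delta'=D^{-O(\kappa)}$, so that this costs $O(|E|d/D+N^2/D^\kappa)$ in expectation. Computing $u_\ell$ takes $poly(D)\le d/D$ time per link. Computing all the factors takes $ND^{O(\kappa)}\le N^2/D^\kappa$ time.

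It remains to recognize the clean pairs and to supply the counts of Lemma 4. For $F\in\mathcal F$, let $T_{s,(k,F)}$ be $T_{s,k,\mathrm{true}}$ if the test of $s$ is in $F$, and zero otherwise. Also let $T_{s,(k,*)}=T_{s,k,\mathrm{true}}+T_{s,k,\mathrm{false}}$. In Lemma 2, the query $(\ell,(k,*))$ counts the certified tests, and so tells whether $(\ell,k)$ is clean. If it is, the query $(\ell,(k,F))$ counts the true tests in $F$.

Here $M=d(|\mathcal F|+1)$. We pad the range of $s$ to a size $D_1=poly(D)$ with $M/D_1\le d/D$, and use Lemma 2 with an exponent $\gamma_1$ such that $D_1^{\gamma_1}\le D^\gamma$. One application per round gives the bound. □

### 2.4 The interleaved case

In the geometric problem the objects do not share a set of slots. Each one divides a line in its own way.

In the *interleaved case*, every object has a sorted set of at most $m$ distinct real *keys*. They cut the real line into closed intervals, called *pieces*, and each piece stores at most $D$ lists. Every link $(\alpha,\beta)$ has one list and a real *shift* $\theta$. A *contact* of the link is a pair of pieces, $A$ of $\alpha$ and $B$ of $\beta$, such that $A-\theta$ meets $B$. A link has $O(m)$ contacts. A query specifies a link, a contact, a list from each of its two pieces, and $z$.

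We first remove the shifts with Fredman's trick.

*Lemma 5:* We may assume that all shifts are zero, at the cost of multiplying $N$ by $m+1$ and spending $O(m)$ time per link.

*Proof:* For every key of an object, add a copy of the object translated so that this key is 0. If an end of a link has no keys, its shift is irrelevant. Otherwise find, by merging, keys $a^*$ of $\alpha$ and $b^*$ of $\beta$ such that $\theta^*=a^*-b^*$ is nearest to $\theta$.

For fixed pieces $A$ and $B$, the shifts that put them in contact form a closed interval. Its finite endpoints are differences of keys. If it contains $\theta$, it therefore contains the nearest such difference $\theta^*$. So we may move the link to the copies translated by $-a^*$ and $-b^*$, with shift zero. Every contact is preserved, and the links remain distinct. □

*Theorem 2:* For admissible $m$, the interleaved case can be solved in expected time

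$$\tilde O\big(D^\gamma(q+|E|m)+N^2/D^\kappa\big).$$

*Proof:* Assume that the shifts are zero. Let $L$ be a fixed power of $D$, depending only on $\gamma$. We take it large enough to serve as $d$ in Theorem 1, and larger than the cost of the direct method on all lists of one contact. Put $R=L^3$. We may assume $m\ge R$. We can afford the direct method on $O(|E|m/L)$ contacts.

Divide the pieces of each object into *chunks* of $L$ consecutive pieces, the last possibly shorter. We regard a chunk as a closed interval. A contact $(A,B)$ of a link $(\alpha,\beta)$ falls into one of three cases, which we distinguish by binary search.

*Case 1: The chunk of $A$ contains no key of $\beta$, or the chunk of $B$ contains no key of $\alpha$.* By symmetry, consider the first possibility. The whole chunk then lies in $B$.

Form an aligned instance with $d=L$. Its left objects are the chunks, with their pieces as slots. Its right objects are the pieces, with the same lists in every slot. Each original link gives $O(m/L)$ links, one for each chunk without a key of $\beta$. Theorem 1 solves this instance within the bound.

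*Case 2: Case 1 does not hold, and the chunk of $A$ contains more than $R$ keys of $\beta$.* A link has $O(m/R)$ such chunks. Fix one of them, $K$. The chunk of $B$ meets $K$ and contains a key of $\alpha$. Since it is an interval, it contains one of the at most $L+1$ keys of $\alpha$ in $K$.

There are thus $O(L)$ possibilities for the chunk of $B$. Their $O(L^2)$ pieces form $O(L^2)$ contacts with the pieces of $K$. In total this case has $O(|E|mL^2/R)=O(|E|m/L)$ contacts, and we use the direct method.

*Case 3: The remaining contacts.* Here the chunk of $A$ contains between 1 and $R$ keys of $\beta$, and so takes part in $O(R)$ contacts of the link. We use the keys of random neighbors of $\alpha$ as slots.

Let $p=D^{\kappa'}/N$ for a large constant $\kappa'$. The left objects of degree less than $1/p$ have at most $N^2/D^{\kappa'}$ links. We use the direct method on all their contacts.

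Draw $R$ independent pools, each containing every right object independently with probability $p$. From each pool, every remaining $\alpha$ picks a random neighbor as a *pivot*, if the pool has one. This happens with probability at least $1/2$, and by symmetry the pivot is then uniform among all neighbors of $\alpha$.

Call a chunk of $\alpha$ *missed* if it contains no key of a pivot of $\alpha$. Suppose a fraction $f$ of the neighbors of $\alpha$ have a key in the chunk. It is then missed with probability at most $(1-f/2)^R$, and it concerns at most a fraction $f$ of the links of $\alpha$. Since $f(1-f/2)^R\le2/R$, the expected number of contacts of this case in missed chunks is

$$O\big(|E|\cdot(m/L)\cdot(1/R)\cdot R\big)=O(|E|m/L).$$

We use the direct method on them.

For every pooled object, form an aligned instance whose slots are its keys, padded to $m$ slots. In the slot of a key, each object stores the lists of all its pieces within $R$ positions of a piece that contains the key. The links of the instance are those whose left end chose this object as a pivot.

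For each chunk that is not missed, record a pivot key in it. In the present case the chunk meets at most $L+2$ pieces of $\alpha$ and at most $R+1$ pieces of $\beta$. Hence the lists of both $A$ and $B$ are stored in the slot of that key, and we send the query there.

Apply Theorem 1 to each instance, with $D'=(2R+2)D$ and an exponent $\gamma'$ such that $D'^{\gamma'}\le D^\gamma$. A query occurs in one instance, and a link occurs in at most $R\le D'$ instances. The expected number of instances is at most $RD^{\kappa'}$, and this factor in the last term is absorbed by using a larger $\kappa$. The stated bound follows. □

# 3. Computing the maximum discrepancy

### 3.1 The problem

We allow each side of a rectangle to be open or closed, and we allow degenerate and empty rectangles. The maximum of $\Delta_\lambda$ is then attained, and equals the supremum over closed rectangles.

In the *anchored problem*, the four sides are variables $x_1,x_2,y_1,y_2\in\{0,\dots,n-1\}$, where $n$ is a power of two. The values of $x_i$ have strictly increasing real coordinates $\xi_i(x_i)$, and those of $y_j$ have strictly increasing coordinates $\eta_j(y_j)$. Each value of each variable also has a real *bonus*.

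A point of quadrant $(i,j)$ has a weight and positions $s,t\in\{1,\dots,n-1\}$. It is *counted* if $x_i\ge s$ and $y_j\ge t$. For each variable, the points in its two quadrants have distinct positions. We want to maximize

$$F=(\text{the four bonuses})+(\text{the counted weight})+\lambda wh,$$

where $w=\xi_1(x_1)+\xi_2(x_2)$ and $h=\eta_1(y_1)+\eta_2(y_2)$. With a range tree, each term of $F$ can be evaluated in $\tilde O(1)$ time.

*Lemma 6:* If the anchored problem can be solved in $O(n^{2-\epsilon})$ expected time, with $0<\epsilon<1$, then $\Delta_\lambda$ can be maximized within the same bound.

*Proof:* We use the standard divide and conquer of [CDL]. A subproblem consists of a box and the points in it. Rectangles strictly to one side of the median abscissa are handled recursively. For those that meet this vertical line, we recurse in the same way on the median ordinate. What remains are the rectangles that contain a given point $o$. Each recursive call has at most half the points, so both recursions preserve the bound.

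Assign each point to a quadrant around $o$. For each side, order the points of its two quadrants by their distance from $o$ in the direction of that side. The values of the variable place the side at $o$, just before or just after each point, or at the boundary of the box. The coordinate of a value is its distance from $o$.

Give a prohibitively negative bonus to the values that separate two points at the same distance, or exclude a point at distance zero. The other values describe open or closed sides. They suffice, because $\Delta_\lambda$ is affine in the coordinate of a side as long as the side passes no point. We repeat the last value to reach a power of two, and we intersect the resulting rectangle with the box.

The coordinates are now nondecreasing. To make them increasing, add $k\iota$ to the $k$-th coordinate, for a symbolic small $\iota>0$. Our algorithm inspects reals only through the signs of polynomials of bounded degree, so this costs a constant factor. A solution that is optimal for all small $\iota$ is optimal for $\iota=0$. □

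### 3.2 The 1-d case

We describe how the best value of $x=x_1$ depends on $y_1$ and $y_2$. Everything applies equally to the other three variables.

Let $\omega(x;y_1,y_2)$ be the bonus of $x$ plus the counted weight in its two quadrants. We treat $h$ as a free real parameter and associate with $x$ the line

$$h\mapsto\omega(x;y_1,y_2)+\lambda h\,\xi_1(x).$$

At the *true height* $h=\eta_1(y_1)+\eta_2(y_2)$, this is the part of $F$ that depends on $x$.

A point with position $s$ is *inside* an interval $\nu$ of values of $x$ if $s-1,s\in\nu$. The points inside $\nu$ cut the range of $y_j$ into at most $|\nu|$ intervals, the *$\nu$-classes* of $y_j$. While $y_1$ and $y_2$ stay in their classes, $\omega$ changes on $\nu$ only by an additive constant.

The *winner* of $\nu$, for given $y_1,y_2,h$, is the smallest $x\in\nu$ whose line is highest. For a dyadic interval $\nu$ of length at least 2, the *bit* of $\nu$ tells which half contains the winner.

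*Lemma 7:*

(a) For fixed $\nu$-classes, the bit of $\nu$ is a function of $h$ that changes at most once. We call the place of this change the *threshold* of $\nu$.

(b) Fix one of $y_1,y_2$, let the other run through its range, and use the true height. Then the bit of $\nu$ changes fewer than $2|\nu|$ times.

(c) If the winner of a dyadic interval $I$ takes $r$ values on some set of arguments, then at least $r-1$ dyadic subintervals of $I$ have a nonconstant bit on that set. For fixed $y_1,y_2$, the breakpoints of the upper envelope of the lines of $I$ are thresholds of distinct dyadic subintervals.

*Proof:* The slopes in one half of $\nu$ are all at least as large as the slopes in the other. So the difference between the envelopes of the two halves is monotone in $h$, which proves (a).

In (b) the true height is monotone. The bit changes at most once in each class and at most once between consecutive classes.

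For (c), a winner of $I$ is also the winner of every subinterval that contains it. In the dyadic tree, $r$ distinct winners have $r-1$ distinct pairwise lowest common ancestors, and the bit of each takes both values. Applying this to the winners on the two sides of a breakpoint proves the last statement. □

The thresholds can be maintained as in [OvL]. One step of $y_1$ or $y_2$ adds a constant to the lines of a suffix, and this affects the thresholds of only $O(\log n)$ intervals. We recompute them from the bottom up, each in $\tilde O(1)$ time, by a binary search for the crossing of the envelopes of the two halves. By descending the tree we can then list the winners of a dyadic interval over any range of $h$, in $\tilde O(1)$ time each. For $\lambda=0$ there are no thresholds, and we store the bits instead.

### 3.3 The 2-d case

Let $g$ and $b$ be powers of two, with $2\log b\le g\le b\le n$, to be fixed later. A *strip* is a dyadic interval of length $b$. We write $I$ for strips of $x_1$ and $J$ for strips of $x_2$. The first step reduces the number of horizontal sides to $\tilde O(b)$ for an average pair of strips.

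*Lemma 8:* In $\tilde O(n^2/b)$ time we can compute sorted sets $Y_1(I,J)$ and $Y_2(I,J)$ for all pairs of strips, of total size $\tilde O(n^2/b)$, such that:

(a) For every $(x_1,x_2)\in I\times J$, the maximum of $F$ is attained with $(y_1,y_2)\in Y_1\times Y_2$.

(b) $Y_j$ meets every $I$-class and every $J$-class of $y_j$.

*Proof:* For fixed $x_1,x_2$, the variables $y_1$ and $y_2$ can be optimized independently. We apply §3.2 to $y_j$, with the width $w$ in place of $h$.

The $I$-classes and $J$-classes together cut the range of $y_j$ into fewer than $2b$ intervals. Split each into $O(\log n)$ dyadic intervals $\mu$. No point is inside both $\mu$ and one of the strips, so on $I\times J$ the winner of $\mu$ depends only on $w$. Put into $Y_j$ all winners of $\mu$ as $w$ ranges over the real interval between its values at $(\min I,\min J)$ and $(\max I,\max J)$. This gives (a) and (b).

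By Lemma 7(a,c), the number of winners of $\mu$ is at most one plus the number of dyadic $\nu\subseteq\mu$ whose bit differs at these two corners. Such a bit changes along $I\times\{\min J\}$ or along $\{\max I\}\times J$. All these segments lie on $2n/b$ axis-parallel lines, and the segments on one line are disjoint. By Lemma 7(b), a fixed $\nu$ is counted for $O(|\nu|n/b)$ pairs of strips. Since $\sum_\nu|\nu|=O(n\log n)$, the total size is $\tilde O(n^2/b)$.

To compute the sets for a strip $I$, fix $x_1=\min I$ and sweep $x_2$, maintaining the thresholds. We list the winners whenever $x_2$ enters a strip. This takes $\tilde O(n)$ time, plus $\tilde O(1)$ per winner. □

Call a pair of strips *heavy* if $|Y_1|+|Y_2|>bg^{1/4}$, and *light* otherwise.

*Lemma 9:* We can maximize $F$ over all heavy pairs in $\tilde O(n^2/g^{1/4})$ time.

*Proof:* There are $\tilde O(n^2/(b^2g^{1/4}))$ heavy pairs. For each one, build the trees of §3.2 on $Y_1$ and $Y_2$. Then visit all of $I\times J$ by unit steps, reading off the two winners after each step. This takes $\tilde O(|Y_1|+|Y_2|+b^2)$ time. □

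For a light pair, divide $Y_1$ into *groups* $\Gamma$ of $g$ consecutive elements, the last possibly shorter. A *task* is a tuple $(I,J,\Gamma,y_2)$ with $y_2\in Y_2(I,J)$. It asks for the maximum of $F$ over $x_1\in I$, $x_2\in J$ and $y_1\in\Gamma$. There are $O(n^2/g^{1/2})$ tasks. We will solve most of them in amortized time $\tilde O(g^{1/4})$.

Number the $I$-classes of each $y_j$ in order. For $x\in I$, the difference

$$\bar\omega_1(x;c,c')=\omega(x;y_1,y_2)-\omega(\min I;y_1,y_2)$$

depends only on $x$ and on the classes $c$ of $y_1$ and $c'$ of $y_2$. Define $\bar\omega_2$ for $J$ in the same way. On $I\times J$ we have

$$F=\bar\omega_1+\bar\omega_2+f_1(y_1)+f_2(y_2)+\lambda wh,\tag{2}$$

where $f_1$ and $f_2$ depend on $(I,J)$ and can be evaluated in $\tilde O(1)$ time.

Let $\mathcal E(c,c')$ be the upper envelope of the lines $h\mapsto\bar\omega_1(x;c,c')+\lambda h\xi_1(x)$ for $x\in I$. The *window* of $c$ consists of the classes $c,\dots,c+g-1$, as far as they exist. For fixed $c$ and $c'$, consider the envelopes $\mathcal E(\hat c,c')$ with $\hat c$ in the window. Their breakpoints cut the $h$-axis into closed intervals $H$. We call each pair $(c',H)$ a *cell* of $(I,c)$.

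The list of a cell contains, for each of these envelopes, the line that is on top in $H$ and the next $g^2$ lines to the right, as far as they exist. A line is stored as the item $(\xi_1(x),\bar\omega_1,\hat c)$. The list has at most $D=2g^3$ items. The *limit* of the cell is the largest $h$, possibly infinite, up to which the stored lines continue to form all these envelopes. We make the same definitions for $J$. All envelopes, cells, lists and limits are computed in $poly(b)$ time per strip.

Consider a task. Let $y^-$ and $y^+$ be the first and last elements of $\Gamma$, and put $\theta=\eta_1(y^-)$ and $z=\eta_2(y_2)$. Let $c$ and $c'$ be the $I$-classes of $y^-$ and $y_2$. By Lemma 8(b), $\Gamma$ lies in the window of $c$. The *cell of the task* in $I$ is the cell $(c',H)$ of $(I,c)$ with $\theta+z\in H$, taking the right one if there are two. Its cell in $J$ is defined likewise.

The task is *good* if $\eta_1(y^+)+z$ exceeds the limit of neither cell, and *bad* otherwise. This can be decided in $\tilde O(1)$ time. For a good task, the two lists contain an optimal $x_1$ and an optimal $x_2$ for every $y_1\in\Gamma$.

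*Lemma 10:* There are $\tilde O(n^2/g^{7/4})$ bad tasks.

*Proof:* Fix $I$, $J$ and $y_2$, and suppose that the limit is exceeded in $I$. Then some envelope of the window has more than $g^2$ breakpoints strictly between $\theta+z$ and $\eta_1(y^+)+z$. By Lemma 7(c), they are thresholds of distinct dyadic intervals $\nu\subseteq I$.

Fewer than $g$ points separate the classes of the window, and each is inside at most $\log b$ of these intervals. For the remaining intervals, at least $g^2/2$ in number, the whole window lies in one $\nu$-class. Their bits at the true height therefore differ between $y^-$ and $y^+$.

By Lemma 7(b), all bits within $I$ change $O(b\log b)$ times in total as $y_1$ runs through its range. The groups occupy disjoint ranges, so $O(b\log b/g^2)$ of them exceed the limit in $I$. The same holds for $J$. Finally, there are at most $(n/b)^2bg^{1/4}$ choices of $(I,J,y_2)$. □

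A cell is selected by two conditions, one on $z$ and one on $\theta+z$. The next lemma shows that for each cell one of them is enough.

*Lemma 11:* The good tasks reduce to an interleaved instance with

$$N=n\cdot poly(b),\quad m=O(b\log b),\quad |E|=O\big(n^2/(bg^{3/4})\big),\quad q=O(n^2/g^{1/2}).$$

The reduction takes $\tilde O(n\cdot poly(b)+g|E|+q)$ time.

*Proof:* Fix $I$ and $c$. Cut the real line at the coordinate of the first element of each $I$-class of $y_2$, except the first class. Class $c'$ then corresponds to a closed interval $Z(c')$ that contains its coordinates.

Call a cell $(c',H)$ *active* for $\theta$ if $H$ meets $Z(c')+\theta$. The cell of a task is active for the $\theta$ of that task. Each cell is active for an interval of values of $\theta$. So there are $poly(b)$ different active sets, which we precompute and locate by binary search.

An active set has $O(gb\log b)$ cells. To see this, fix $\hat c$ in the window and a dyadic $\nu\subseteq I$. As $c'$ varies, the threshold of $\nu$ takes at most $|\nu|$ values, and each lies in at most two of the intervals $Z(c')+\theta$. By Lemma 7(c), the number of breakpoints of $\mathcal E(\hat c,c')$ in $Z(c')+\theta$, summed over $c'$, is at most $2b\log b$. Summing over $\hat c$, and adding one cell for each $c'$, gives the claim.

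For each active set we create two left objects.

1. The pieces of the first are the intervals $Z(c')$. Piece $Z(c')$ stores the lists of the leftmost and the rightmost active cell of class $c'$.
2. Every other active cell $(c',H)$ satisfies $H\subseteq Z(c')+\theta$, so these intervals $H$ have disjoint interiors. Their endpoints are the keys of the second object. Each such $H$ is a piece, and stores the list of its cell.

The list of a task is thus stored either in a piece of the first object that contains $z$, or in a piece of the second that contains $\theta+z$. In both objects we keep only every $g$-th key and merge the pieces accordingly. This leaves $O(b\log b)$ keys, and at most $2g\le D$ lists per piece.

We create right objects from the strips $J$ in the same way. We also make a separate copy of each left object for every possible number of a group within its pair of strips.

Each triple $(I,J,\Gamma)$ determines two left and two right objects, and we join them by four links. The copies make all links distinct. The shift is $\theta$ if only the left object is of the second kind, $-\theta$ if only the right one is, and 0 otherwise. The two pieces that store the lists of a task then form a contact of one of these links.

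The list of such a link has one item for each $y_1\in\Gamma$. The item records $\eta_1(y_1)$, $f_1(y_1)$, the $I$-class $c_1$ and the $J$-class $c_2$ of $y_1$, the number $\lambda$, and a large number $K$. With items $(\xi_1,\bar\omega_1,\hat c_1)$ and $(\xi_2,\bar\omega_2,\hat c_2)$ from the two cells, it defines the line

$$z\mapsto f_1+\bar\omega_1+\bar\omega_2+\lambda(\xi_1+\xi_2)(\eta_1+z)-K(c_1-\hat c_1)^2-K(c_2-\hat c_2)^2.$$

Take $K$ larger than twice an upper bound on the absolute value of the rest of this expression, over all tasks. Then the highest line has matching classes. By (2), the value of every line with matching classes is $F-f_2(y_2)$ at the corresponding $(x_1,x_2,y_1,y_2)$. Hence one envelope query solves a good task. □

The following algorithm solves the anchored problem.

*Algorithm 1:*

1. Compute $Y_1(I,J)$ and $Y_2(I,J)$ for all pairs of strips.
2. Solve the heavy pairs by Lemma 9.
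3. Compute the envelopes and cells of every strip, and classify the tasks of the light pairs.
4. Solve each bad task by binary search in the envelopes, once for every $y_1\in\Gamma$.
5. Solve the good tasks by Lemma 11 and Theorem 2.
6. Output the best quadruple found in steps 2, 4 and 5.

*Theorem 3:* There is an absolute constant $\epsilon>0$ such that, for any set $S\subset[0,1]^2$ of $n$ points, any $\chi:S\to\mathbb R$ and any real $\lambda$, we can find an axis-aligned rectangle that maximizes $\Delta_\lambda$ in $O(n^{2-\epsilon})$ expected time. The answer is always correct.

*Proof:* By Lemma 6 it suffices to analyze Algorithm 1. By Lemma 8(a), some optimal quadruple belongs to a heavy pair or to a task. All of these are solved exactly, whatever the random choices.

We choose the constants in order.

- Take $\gamma=1/12$, so that $D^\gamma=O(g^{1/4})$, and let $c(\gamma)$ be the constant of Theorem 2.
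- Put $b=g^{4\lceil c(\gamma)\rceil}\ge D^{c(\gamma)}$. In Lemma 11, take $m=\Theta(b\log b)$ with $m\ge b$, and pad so that $N\ge n$.
- Choose a constant $\kappa$ with $m\le D^\kappa$ and $N^2/D^\kappa\le n^2/g$. This is possible because $m$ and $N/n$ are bounded by fixed powers of $g$.
- Let $g$ be the largest power of two for which $D^{C(\gamma,\kappa)}\le n$ and all the factors $poly(b)$ above are at most $\sqrt n$.

Then $g=n^{\Omega(1)}$ and $m$ is admissible. Also $g\ge2\log b$, unless $n$ is bounded by a constant, in which case we use exhaustive search.

Steps 1 and 2 take $\tilde O(n^2/g^{1/4})$ time. Step 3 takes $\tilde O(n^{3/2}+n^2/g^{1/2})$ time. Step 4 takes $\tilde O(g)$ time per bad task, and so $\tilde O(n^2/g^{3/4})$ time by Lemma 10. Step 5 takes expected time

$$\tilde O\Big(n^{3/2}+g^{1/4}\big(n^2/g^{1/2}+n^2/g^{3/4}\big)+n^2/g\Big).$$

The total is $\tilde O(n^2/g^{1/4})$, which is $O(n^{2-\epsilon})$ for some $\epsilon>0$. □

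# 4. Consequences and extensions

### 4.1 Bichromatic and numerical discrepancy

*Theorem 4:* For axis-aligned rectangles in the plane, we can compute the maximum bichromatic discrepancy under arbitrary real weights, and the maximum numerical discrepancy, in $O(n^{2-\epsilon})$ expected time.

*Proof:* For the first, apply Theorem 3 with $\lambda=0$ to $\chi$ and to $-\chi$. For the second, apply it with $\chi=1/n$, $\lambda=-1$ and with $\chi=-1/n$, $\lambda=1$. In each case take the larger of the two values. □

The same bound holds for the minimizing disagreement problem with rectangular hypotheses, even if every example has its own real misclassification cost. We give each positive example its cost as weight, and each negative example the negative of its cost.

### 4.2 Weighted area functions

The area can be replaced by any product of two measures on $[0,1]$ with continuous distribution functions, provided their values at the input coordinates and at 0 and 1 are given. In Lemma 6 we take the coordinate of a side to be the measure of the interval between it and $o$. Nothing else changes. This covers the filter-weighted area used in [DGM].

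### 4.3 Higher dimensions

The projection method of [DGM] fixes the sides of a box in $d-2$ dimensions, in $O(n^{2d-4})$ ways. Each choice leaves a planar problem, with $\lambda$ multiplied by the product of the fixed side lengths. Theorem 3 therefore lowers their bound for the numerical discrepancy from $O(n^{2d-2}\log^2n)$ to $O(n^{2d-2-\epsilon})$ expected time. For $\lambda=0$ and $d\ge3$, the $O(n^d)$ bound of [BCNP] is better.

# 5. Conclusions and Problems

We have shown that neither planar discrepancy problem of [DGM] requires quadratic time, even with real inputs. The gain is theoretical. The constant $\epsilon$ depends on the constants of the cell decomposition in §2.2. It is very small, and we have not computed it. The algorithm also uses far more space than those of [DGM].

Several questions remain.

1. What is the true exponent of the two problems, and is it the same for both?
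2. Can Theorem 3 be made deterministic? Randomness enters only in Lemmata 3 and 4 and in the choice of pivots.
3. Can the same running time be achieved in near-linear space?
4. Can the numerical discrepancy for boxes in $d\ge3$ dimensions be computed in $O(n^{d-\epsilon})$ time?
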